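\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\EMD}{\mathbb{EMD}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\wt}{\operatorname{wt}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Distribution of the one-dimensional \\ Earth Mover's Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Earth Mover's Distance (EMD) between two independent, uniformly random probability distributions on $\{1,\dots,n\}$. Bourn and Willenbring gave a recursion for its expected value. Frohmader and Volkmer found the first two moments in closed form, and left open the distribution for $n>3$. We determine the distribution for every $n$: it is read off from the partial fractions of one coefficient of a quotient of Bessel functions. From this we obtain every moment in closed form as a function of $n$. We then prove that the rescaled density has an asymptotic expansion to all orders in $1/n$, and we compute the first correction. As an application we find the distribution and the expected value of the EMD on a cycle.
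\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $n\ge2$ be an integer, and write $m=n-1$ throughout. Let $\mcP_n\subset\bbR^n$ be the simplex of probability measures on $[n]=\{1,\dots,n\}$. The \emph{Earth Mover's Distance} between $\mu,\nu\in\mcP_n$ is
\[
\EMD(\mu,\nu)=\min_{\pi}\sum_{i,j=1}^n|i-j|\,\pi_{ij},
\]
where $\pi$ runs over the non-negative matrices with row sums $\mu$ and column sums $\nu$. We draw $\mu$ and $\nu$ independently from the uniform measure on $\mcP_n$, and study the random variable $X_n=\EMD(\mu,\nu)$.

The main theorem of Bourn and Willenbring \cite{BW} states that $\bbE X_n=\mcM_n:=\mcM_{n,n}$, where
\[
\mcM_{p,q}=\frac{(p-1)\mcM_{p-1,q}+(q-1)\mcM_{p,q-1}+|p-q|}{p+q-1}.
\]
Frohmader and Volkmer \cite{FV} then proved that
\begin{equation}\label{eq:FV}
\bbE X_n=\frac{2^{2n-3}(n-1)\,(n-1)!^2}{(2n-1)!},\qquad
\bbE X_n^2=\frac{(n-1)(7n-4)}{30n}.
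\end{equation}
They also computed the laws of $X_2$ and $X_3$, and proposed the case $n>3$ for further work.

To answer this question we replace the numbers $\mcM_{p,q}$ by rational functions. Put $\mcR_{1,1}(z)=1/z$, put $\mcR_{p,q}=0$ if $p=0$ or $q=0$, and for all other positive $p,q$ put
\begin{equation}\label{eq:R}
\mcR_{p,q}(z)=\frac{\mcR_{p-1,q}(z)+\mcR_{p,q-1}(z)}{z+|p-q|}.
\end{equation}
Let $\mcR_n=\mcR_{n,n}$. Theorem \ref{thm:H} below identifies $\mcR_n$ with a Taylor coefficient of a quotient of Bessel functions. The next three theorems are proved in Section \ref{sec:proofs}. We write $x_+=\max(x,0)$.

\begin{thm}\label{thm:main}
The partial fraction expansion of $\mcR_n$ has the form
\[
\mcR_n(z)=\sum_{h=0}^{m}\sum_{l=1}^{l_h}\frac{c_{h,l}}{(z+h)^l},
\qquad l_0=n,\quad l_h=\lfloor m/h\rfloor\ \text{ for } h\ge1,
\]
and for every real $x$,
\begin{equation}\label{eq:law}
\bbP(X_n\le x)=\binom{2m}{m}^{-1}\sum_{h,l}\binom{2m}{l-1}\,c_{h,l}\,(x-h)_+^{\,2m+1-l}.
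\end{equation}
\end{thm}

For the moments, no recursion in $n$ is needed. Define polynomials $Q_k(y)=\sum_{j=0}^kq_{k,j}y^j$, which do not depend on $n$, by $Q_0=1$ and
\begin{equation}\label{eq:Q}
2Q_k=ky\,Q_{k-1}+2y(1+y)\,Q_{k-1}'-\sum_{i=1}^{k-1}Q_iQ_{k-i}\qquad(k\ge1).
\end{equation}
Let $m^{\underline j}=m(m-1)\cdots(m-j+1)$.

\begin{thm}\label{thm:moments}
For all $n\ge2$ and all integers $k\ge0$,
\[
\bbE X_n^k=\frac{\sqrt\pi\;k!\;\Gamma(n)}{2^k\,\Gamma(n+\frac k2)}\sum_{j=0}^k\frac{q_{k,j}}{\Gamma(j+\frac{k+1}2)}\,(n-1)^{\underline j}.
\]
In particular, each even moment is a rational function of $n$, and each odd moment is $\mcM_n$ times a rational function of $n$.
\end{thm}

The cases $k=1,2$ are \eqref{eq:FV}. Our third theorem describes the law for large $n$. Let $B$ be a standard Brownian bridge on $[0,1]$ and let $\xi=\int_0^1|B(u)|\,du$; see \cite[Section 20]{J} for the distribution of $\xi$. It is a familiar consequence of Donsker's theorem that $Z_n:=X_n/\sqrt{2n}$ converges in law to $\xi$. Let $f_n$ be the density of $Z_n$.

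\begin{thm}\label{thm:expansion}
There are smooth functions $\varphi_0,\varphi_1,\dots$ on $(0,\infty)$ such that, for all integers $N\ge1$ and $r\ge0$ and every real $a$,
\[
\sup_{x>0}\;x^a\,\Bigl|\frac{d^r}{dx^r}\Bigl(f_n(x)-\sum_{j=0}^{N-1}\frac{\varphi_j(x)}{n^j}\Bigr)\Bigr|=O(n^{-N})\qquad(n\to\infty).
\]
Here $\varphi_0$ is the density of $\xi$, and $\varphi_1=\Psi'$ with
\[
\Psi(x)=\Bigl(\frac{17x}{40}+\frac1{30x}\Bigr)\varphi_0(x)-\frac{x^2}{40}\,\varphi_0'(x).
\]
Consequently $\bbP(Z_n\le x)=\bbP(\xi\le x)+\Psi(x)/n+O(n^{-2})$ uniformly in $x>0$, and the Kolmogorov and total variation distances between $Z_n$ and $\xi$ have exact order $1/n$.
\end{thm}

The work of \cite{BW} has also been continued in other directions. For the mean of the EMD of more than two distributions see Erickson \cite{E}. For the discrete version, Defant, F\'eray, Nadeau and Williams \cite{DFNW} found the first two moments and the limit law, and noted that higher moments can in principle be computed one at a time; see \cite{BE} for the translation to the EMD. The variable $X_n$ is also the cost of an optimal matching between two uniform samples in $[0,1]$. In that setting its mean is computed in \cite{CDMM}, and the encoding by lattice paths appears in \cite{CES,ZSO}.

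Several of our tools have earlier sources. Weighted paths are summed by continued fractions as in Flajolet \cite{F}. Quotients of Bessel functions are known to describe the area under an excursion of a random walk with Laplace steps (see \cite{SM} and \cite[Eq.~(32)]{SEM}), and Theorem \ref{thm:H} is a counterpart for bridges. The exponents $\lfloor m/h\rfloor$ occur in the same way for Rayleigh functions \cite{K}. The top coefficients of \eqref{eq:Q} give the known quadratic recursion for the moments of $\xi$ (see \cite{J}). Finally, Proposition \ref{prop:bridge} is an instance of Pitman's method of sampling Brownian paths at uniform times \cite{P}.

\section{Non-technical preliminaries}\label{sec:examples}

We first illustrate the theorems in small cases. For $n=2$ we have
\[
\mcR_2=\frac2{z^2(z+1)}=\frac2{z^2}-\frac2z+\frac2{z+1}.
\]
Then \eqref{eq:law} gives $\bbP(X_2\le x)=2x-x^2$ on $[0,1]$, the law of the distance between two uniform points of $[0,1]$. The next functions are
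\begin{gather*}
\mcR_3=\frac{6z+8}{z^3(z+1)^2(z+2)},\qquad
\mcR_4=\frac{20z+24}{z^4(z+1)^3(z+3)},\\
\mcR_5=\frac{70z^4+538z^3+1504z^2+1792z+768}{z^5(z+1)^4(z+2)^2(z+3)(z+4)}.
\end{gather*}
In the first case left open in \cite{FV} we obtain
\[
\bbP(X_4\le x)=
\begin{cases}
8x^3-15x^4+\frac{52}5x^5-\frac{116}{45}x^6,&0\le x\le1,\\[1mm]
1-\frac1{360}(3-x)^6,&1\le x\le3.
\end{cases}
\]
The motivating example of \cite{BW} has five letter grades. From $\mcR_5$ we find that two uniformly random grade distributions are within distance $1$ with probability approximately $0.7298$.

The first polynomials in \eqref{eq:Q} are
\begin{gather*}
Q_1=\tfrac12y,\qquad Q_2=\tfrac12y+\tfrac78y^2,\qquad Q_3=\tfrac12y+\tfrac{11}4y^2+\tfrac{21}8y^3,\\
Q_4=\tfrac12y+\tfrac{53}8y^2+\tfrac{273}{16}y^3+\tfrac{1463}{128}y^4.
\end{gather*}
So the list \eqref{eq:FV} continues with
\[
\bbE X_n^3=\frac{21n^2-17n-2}{32(2n+1)}\,\mcM_n,\qquad
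\bbE X_n^4=\frac{(n-1)(133n^3-105n^2-94n+48)}{1260\,n(n+1)}.
\]

\section{Technical preliminaries}\label{sec:prelim}

This section gives two descriptions of $X_n$. The first leads to exact formulas and the second to asymptotics.

\subsection{Notation}

Let $\bbR^n_0$ be the $m$-dimensional space of vectors in $\bbR^n$ whose coordinates sum to zero. For $v\in\bbR^n_0$ set
\[
\mcE(v)=\sum_{i=1}^m|v_1+\dots+v_i|,\qquad \|v\|=\frac12\sum_{i=1}^n|v_i|.
\]
Each $v_i$ is a difference of consecutive partial sums, so $\|v\|\le\mcE(v)$. We use the standard formula $\EMD(\mu,\nu)=\mcE(\mu-\nu)$; see \cite[Theorem 2]{BW}.

The symbol $\gamma_a$ denotes a gamma variable with density $x^{a-1}e^{-x}/\Gamma(a)$, independent of everything else. The beta density is denoted $\beta_{a,b}$.

\subsection{Lattice paths}

A \emph{path} is a finite sequence of integer heights in which consecutive terms differ by $\pm1$. A \emph{bridge} is a path that starts and ends at $0$. The weight of a path $S=(S_0,\dots,S_\ell)$ is
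\[
\wt(S)=\prod_{k=0}^{\ell}\frac1{z+|S_k|}.
\]
Deleting the last step shows that $\mcR_{p,q}$ is the total weight of the paths from $0$ with $p-1$ up steps and $q-1$ down steps. Thus $\mcR_n$ is the total weight of the bridges of length $2m$.

The partial sums $\mu_1+\dots+\mu_i$, $1\le i\le m$, are distributed as the order statistics of $m$ independent uniform points of $[0,1]$. Call them the $\mu$-points, and define the $\nu$-points likewise. Read the $2m$ points from left to right, stepping up at a $\mu$-point and down at a $\nu$-point. This defines a random bridge $S$.

\begin{prop}\label{prop:path}
The bridge $S$ is uniformly distributed, and $\bbE[(z+X_n)^{-2m-1}\mid S]=\wt(S)$ for $z>0$. Hence
\begin{equation}\label{eq:stieltjes}
\binom{2m}m\,\bbE(z+X_n)^{-2m-1}=\mcR_n(z).
\end{equation}
\end{prop}

\begin{proof}
Let $\delta_0,\dots,\delta_{2m}$ be the lengths of the gaps into which the $2m$ points cut $[0,1]$. The ranks of an independent uniform sample are uniformly distributed and independent of its order statistics. So $S$ is uniform, and $\delta$ is uniform on $\mcP_{2m+1}$ and independent of $S$.

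A point of the $k$-th gap lies between the $i$-th $\mu$-point and the $i$-th $\nu$-point for exactly $|S_k|$ values of $i$. Therefore $X_n=\sum_k|S_k|\delta_k$, and $z+X_n=\sum_ka_k\delta_k$ with $a_k=z+|S_k|$. For fixed positive $a_k$, the substitution $x=r\delta$ gives
\[
\prod_k\frac1{a_k}=\int_{\bbR_+^{2m+1}}e^{-\sum a_kx_k}\,dx
=\bbE\int_0^\infty\frac{r^{2m}}{(2m)!}\,e^{-r\sum a_k\delta_k}\,dr
=\bbE\Bigl(\sum_ka_k\delta_k\Bigr)^{-2m-1}.\qedhere
\]
\end{proof}

\subsection{A sampled Brownian bridge}

Let $U_1,U_2,\dots$ be independent uniform points of $[0,1]$, independent of $B$, and put
\[
Y_m=\frac1m\sum_{i=1}^m|B(U_i)|,\qquad B^*=\sup_u|B(u)|,\qquad \eta=\int_0^1B(u)^2\,du .
\]

\begin{prop}\label{prop:bridge}
\textup{(a)} We have $X_n=\rho\,\Theta$, where $\rho$ has density $\beta_{m,m+1}$, and $\Theta\ge1$ is independent of $\rho$.

\textup{(b)} The variables $\sqrt{\gamma_n/2}\;X_n$ and $mY_m$ have the same law. In particular, for $\operatorname{Re}s>-m$,
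\begin{equation}\label{eq:mellin}
\bbE Z_n^s=a_n(s)\,\bbE Y_m^s,\qquad a_n(s)=\frac{m^s\,\Gamma(n)}{n^{s/2}\,\Gamma(n+s/2)}.
\end{equation}
\end{prop}

\begin{proof}
(a) The density of $\mu-\nu$ at $v\in\bbR_0^n$ is proportional to the volume of the set of $\nu\in\mcP_n$ with $\nu_i\ge(-v_i)_+$ for all $i$. Since $\sum_i(-v_i)_+=\|v\|$, this volume is proportional to $(1-\|v\|)_+^m$. In polar coordinates, $\rho=\|\mu-\nu\|$ therefore has density proportional to $r^{m-1}(1-r)^m$ and is independent of $(\mu-\nu)/\rho$. Take $\Theta=\mcE((\mu-\nu)/\rho)$.

(b) The density of $\gamma_{2m+1}(\mu-\nu)$ is proportional to
\[
\int_0^\infty r^{2m}e^{-r}\,r^{-m}\bigl(1-\|v\|/r\bigr)_+^m\,dr=m!\,e^{-\|v\|}.
\]
The points $U_1,\dots,U_m$ cut $[0,1]$ into $n$ intervals, whose vector of lengths $t$ is uniform on $\mcP_n$. Let $\Delta\in\bbR_0^n$ list the increments of $B$ over these intervals, so that $\mcE(\Delta)=mY_m$. Let $L=8\gamma_{n-1/2}$, and let $p_r$ be the centered normal density of variance $r$. Given $L$ and $t$, the vector $\sqrt L\,\Delta$ has density $\sqrt{2\pi L}\prod_{i=1}^np_{Lt_i}(v_i)$ in the coordinates $v_1,\dots,v_m$.

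Multiply by $L^{n-3/2}e^{-L/8}$ and integrate over $L$ and $t$. The substitution $r_i=Lt_i$ has Jacobian $L^{n-1}$, so the density of $\sqrt L\,\Delta$ is proportional to
\[
\prod_{i=1}^n\int_0^\infty e^{-r/8}p_r(v_i)\,dr=\prod_{i=1}^n2e^{-|v_i|/2}=2^ne^{-\|v\|}.
\]
The two random vectors thus have the same law. Applying $\mcE$, so do $\gamma_{2n-1}X_n$ and $\sqrt{8\gamma_{n-1/2}}\;mY_m$. The duplication formula for $\Gamma$ gives
\[
\bbE\gamma_{2n-1}^s=\bbE(8\gamma_{n-1/2})^{s/2}\;\bbE(\gamma_n/2)^{s/2}.
\]
For imaginary $s$ the first factor on the right is non-zero and can be cancelled. So the logarithms of $\sqrt{\gamma_n/2}\,X_n$ and $mY_m$ have the same characteristic function. The moments in \eqref{eq:mellin} are finite by (a).
\end{proof}

\section{Generating functions}\label{sec:gf}

We collect the functions $\mcR_n$ in the formal power series
\[
H(z,u)=\sum_{n\ge1}\mcR_n(z)\,u^{n-1}.
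\]
With $J_z$ the Bessel function of the first kind, let
\[
A_z(u)=\sum_{j\ge0}\frac{(-u)^j}{j!\,(z+1)\cdots(z+j)}=\Gamma(z+1)\,u^{-z/2}J_z(2\sqrt u).
\]

\begin{thm}\label{thm:H}
With $t=2\sqrt u$,
\[
H(z,u)=\frac{A_z(u)}{zA_z(u)+2uA_z'(u)}=\frac{J_z(t)}{tJ_z'(t)}.
\]
\end{thm}

We postpone the proof to Section \ref{sec:proofs} and first record two consequences.

\subsection{The poles}

A single bridge can have as many as $n-h$ vertices at heights $\pm h$. For $h\ge2$, much of the resulting pole cancels in the sum over bridges.

\begin{prop}\label{prop:poles}
For $h\ge1$, the pole of $\mcR_n$ at $z=-h$ has order at most $\lfloor m/h\rfloor$.
\end{prop}

\begin{proof}
Consider the series in $u$, with coefficients rational in $z$, in which the coefficient of $u^j$ has a pole of order at most $j/h$ at $z=-h$ for every $j$. They form a ring. It contains $A_z$ and $zA_z+2uA_z'$, whose coefficients are regular at $-h$ for $j<h$ and have at most simple poles for $j\ge h$. The second series has constant term $z$, which does not vanish at $-h$. By the geometric series its inverse is in the ring, and hence so is $H$.
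\end{proof}

\subsection{A differential equation}

Bessel's equation reads $(t\partial_t)^2J_z=(z^2-t^2)J_z$, and $t\partial_t=2u\partial_u$. So $1/H=tJ_z'/J_z$ satisfies $2u\partial_u(1/H)=z^2-4u-1/H^2$, that is,
\[
(z^2-4u)H^2=1-2u\,\partial_uH.
\]
Put $z=-1/\zeta$ and $G(\zeta,u)=zH(z,z^2u)$. Then
\begin{equation}\label{eq:riccati}
(1-4u)\,G^2=1+2\zeta u\,\partial_uG.
\end{equation}
Write $G=\sum_kG_k(u)\zeta^k$. By \eqref{eq:stieltjes}, with the convention $X_1=0$,
\begin{equation}\label{eq:G}
G=\sum_{m\ge0}\binom{2m}m\bbE(1-\zeta X_{m+1})^{-2m-1}u^m,\qquad
G_k=\sum_{m\ge0}\frac{(2m+k)!}{m!^2\,k!}\,\bbE X_{m+1}^k\,u^m.
\end{equation}

\subsection{The two leading coefficients of $Q_k$}

Let $d_k=q_{k,k}$ and $e_k=q_{k,k-1}$, with $e_0=0$. The next relation will give the explicit correction term in Theorem \ref{thm:expansion}.

\begin{prop}\label{prop:de}
For $k\ge2$ we have $5e_k=2k\,d_k-(3k-5)\,d_{k-2}$.
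\end{prop}

\begin{proof}
Put $D=\sum d_kx^k$ and $E=\sum e_kx^k$. The coefficients of $y^k$ and $y^{k-1}$ in \eqref{eq:Q} give
\[
D^2=1+xD+3x^2D',\qquad 2DE=3x^2E'-xE+2x^2D'.
\]
The second equation determines $E$ term by term. Differentiating the first gives $2DD'=D+7xD'+3x^2D''$. Hence $P=2xD'-xD^2$ satisfies
\begin{align*}
3x^2P'-xP+10x^2D'-2DP
&=2x(7xD'+3x^2D''-2DD')+2xD(D^2-xD-3x^2D')\\
&=-2xD+2xD=0.
\end{align*}
So $5E=P$. Finally, the coefficient of $x^{k-1}$ in $D^2$ is $(3k-5)d_{k-2}$ for $k\ge2$.
\end{proof}

\section{Further calculations and proofs of the theorems}\label{sec:proofs}

We begin with the estimates needed for Theorem \ref{thm:expansion}. The proofs of the other theorems do not use them.

\subsection{Decay of Fourier and Mellin transforms}

Write $s=\sigma+i\tau$. The positive constants $C,c$, and the meaning of ``large'', may depend on fixed parameters such as $\sigma$, $\lambda$, $N$ and $r$. They never depend on $n$, $t$ or $\tau$.

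\begin{prop}\label{prop:fourier}
For each positive integer $\lambda$ we have $|\bbE e^{itY_m}|\le C(1+|t|)^{-\lambda}$ for all real $t$ and all $m>2\lambda$.
\end{prop}

\begin{proof}
Suppose first that $|t|\ge m^4$. For $a,b\ge2$ we have $\beta_{a,b}'=(a+b-1)(\beta_{a-1,b}-\beta_{a,b-1})$. Integrating by parts $2\lambda$ times gives $|\bbE e^{iv\rho}|\le(4m/|v|)^{2\lambda}$. By Proposition \ref{prop:bridge}, $Y_m$ has the law of $\rho\,\Theta\sqrt{\gamma_n/2}/m$ with $\Theta\ge1$. Conditioning on $\Theta$ and $\gamma_n$,
\[
|\bbE e^{itY_m}|\le(4m^2/|t|)^{2\lambda}\,\bbE(\gamma_n/2)^{-\lambda}\le C|t|^{-\lambda}.
\]

It remains to treat $2\le|t|\le m^4$. We will find a short interval on which $B$ keeps its sign, so that $Y_m$ is an affine function of one Gaussian coordinate. Put $K=\lceil|t|^{1/8}\rceil\le2\sqrt m$ and $\varepsilon=K^{-1/4}$. Divide $[0,1]$ into intervals $I_j=[x_{j-1},x_j]$ of length $1/K$, with midpoints $\bar x_j$. Let $\Lambda_j$ be the tent function supported on $I_j$ with slopes $\pm\sqrt K$; its height is $1/(2\sqrt K)$. Set
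\[
\omega_j=\sqrt K\,\bigl(2B(\bar x_j)-B(x_{j-1})-B(x_j)\bigr),\qquad
\widetilde B=B-\sum_{j=1}^K\omega_j\Lambda_j .
\]
Write $B(u)=W(u)-uW(1)$ with $W$ a Brownian motion. Then $\omega_j=\int\Lambda_j'\,dW$ and $\operatorname{Cov}(\omega_j,B(u))=\Lambda_j(u)$. So the $\omega_j$ are independent standard normal variables, independent of $\widetilde B$. Let $\mcG$ be the event that
\begin{enumerate}
\item[(i)] for some $j$, $|\widetilde B|\ge\varepsilon$ throughout $I_j$, and
\item[(ii)] for every $j$, the middle half of $I_j$ contains at least $m/(4K)$ of $U_1,\dots,U_m$.
\end{enumerate}

Note that $|\omega_j\Lambda_j|$ is at most the oscillation of $B$ on $I_j$. So (i) holds if $B^*\ge3\varepsilon$ and $B$ has oscillation at most $\varepsilon$ on every $I_j$. Kolmogorov's formula
\[
\bbP(B^*\le x)=\frac{\sqrt{2\pi}}x\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8x^2)}
\]
shows that the first condition fails with probability at most $Ce^{-c/\varepsilon^2}$. By the reflection principle for $W$, the second fails with probability at most $CKe^{-cK\varepsilon^2}$. By the Chernoff bound, (ii) fails with probability at most $Ke^{-m/(16K)}\le Ke^{-K/64}$. Altogether $\bbP(\mcG^c)\le Ce^{-c\sqrt K}$.

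The event $\mcG$ depends only on $\widetilde B$ and the $U_i$. Condition on these, assume $\mcG$, take the first $j$ as in (i), and condition also on all $\omega_l$ with $l\ne j$. The variable $\omega_j$ is still standard normal. On the range $|\omega_j|\le2K^{1/4}$ we have $|\omega_j\Lambda_j|\le\varepsilon$, so there $Y_m$ is an affine function of $\omega_j$. By (ii), the absolute value of its slope is
\[
\frac1m\sum_{i=1}^m\Lambda_j(U_i)\ge\frac1{4K}\cdot\frac1{4\sqrt K}.
\]
The conditional expectation of $e^{itY_m}$ therefore has modulus at most
\[
e^{-t^2/(512K^3)}+2\,\bbP(|\omega_j|>2K^{1/4})\le Ce^{-c\sqrt K},
\]
where we used $|t|\ge(K/2)^8$. Hence $|\bbE e^{itY_m}|\le C\exp(-c|t|^{1/16})$.
\end{proof}

\begin{prop}\label{prop:decay}
Fix a real $\sigma$ and a positive integer $\lambda$. For all large $n$ and all real $\tau$,
\[
|\bbE Y_m^s|\le C(1+|\tau|)^{-\lambda}\qquad\text{and}\qquad|\bbE Z_n^s|\le C(1+|\tau|)^{-\lambda}.
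\]
Moreover $\bbE\xi^\sigma<\infty$.
\end{prop}

\begin{proof}
Let $F_m$ be the distribution function of $Y_m$, and fix integers $r,b\ge1$. By Proposition \ref{prop:fourier}, any prescribed number of derivatives of $F_m$ exist and are bounded on $\bbR$, uniformly for large $m$. As $F_m$ vanishes on $(-\infty,0]$, Taylor's formula gives $|F_m^{(r)}(y)|\le Cy^b$ for $y>0$. As $Y_m\le B^*$, we also have $1-F_m(y)\le Cy^{-2b}$. The Landau--Kolmogorov inequality $\|g^{(r)}\|_\infty^2\le C\|g\|_\infty\|g^{(2r)}\|_\infty$ on the half-line $[y,\infty)$, applied to $g=1-F_m$, gives $|F_m^{(r)}(y)|\le Cy^{-b}$.

Since $b$ is arbitrary, the function $v\mapsto e^{(\sigma+1)v}F_m'(e^v)$ and its first $\lambda$ derivatives are bounded in $L^1(\bbR)$ for large $m$. Its Fourier transform at $\tau$ is $\bbE Y_m^s$, which proves the first bound. Since $Y_m\to\xi$ almost surely, Fatou's lemma gives $\bbE\xi^\sigma<\infty$.

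For $Z_n$ we combine two estimates. The product formula
\begin{equation}\label{eq:gamma}
\frac{\Gamma(x)^2}{|\Gamma(x+iy)|^2}=\prod_{k\ge0}\Bigl(1+\frac{y^2}{(x+k)^2}\Bigr)\qquad(x>0)
\end{equation}
and the limit $a_n(\sigma)\to1$ show that $|a_n(s)|\le Ce^{\tau^2/n}$ for large $n$. By \eqref{eq:mellin} and the first bound,
\begin{equation}\label{eq:one}
|\bbE Z_n^s|\le Ce^{\tau^2/n}(1+|\tau|)^{-37\lambda}.
\end{equation}
In particular $\bbE Z_n^\sigma\le C$. Next, $\bbE\rho^s=\prod_{k=m}^{2m}k/(k+s)$, so Proposition \ref{prop:bridge}(a) gives
\begin{equation}\label{eq:two}
|\bbE Z_n^s|\le\bbE Z_n^\sigma\prod_{k=m}^{2m}\frac{k+\sigma}{|k+s|}\le C\Bigl(1+\frac{\tau^2}{9n^2}\Bigr)^{-n/2}.
\end{equation}
If $|\tau|\ge3n$, this is at most $C2^{-(n-\lambda)/2}(3n/|\tau|)^\lambda\le C|\tau|^{-\lambda}$. If $|\tau|\le3n$, it is at most $Ce^{-\tau^2/(36n)}$. In that case the geometric mean of \eqref{eq:one} and \eqref{eq:two}, with weights $1/37$ and $36/37$, is the required bound.
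\end{proof}

\subsection{Proof of Theorem \ref{thm:H}}

\begin{proof}
For $h\ge0$, an \emph{excursion above $h$} is a path of positive length that starts and ends at height $h$ and is strictly higher in between. Give it the weight $u^{\text{length}/2}$ times the product of $1/(z+\text{height})$ over its interior vertices. Let $V_h(u)$ be the total weight of these excursions.

Removing the first and last steps leaves a sequence of $r\ge0$ excursions above $h+1$, with $r+1$ vertices at height $h+1$. Similarly, a bridge is a sequence of excursions above $0$ and their reflections. Summing over $r$,
\begin{equation}\label{eq:V}
V_h=\frac u{z+h+1-V_{h+1}},\qquad H=\frac1{z-2V_0}.
\end{equation}
The first system has only one solution in series without constant term, because $V_{h+1}$ modulo $u^j$ determines $V_h$ modulo $u^{j+1}$. Comparing coefficients shows that
\[
A_{z-1}=A_z-\frac u{z(z+1)}A_{z+1},\qquad A_z'=-\frac{A_{z+1}}{z+1}.
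\]
By the first identity, the solution is $V_h=uA_{z+h+1}/\bigl((z+h+1)A_{z+h}\bigr)$. By the second, $V_0=-uA_z'/A_z$. This gives the first formula for $H$. The second follows from $t\partial_t=2u\partial_u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
A bridge of length $2m$ has $|S_k|\le m$, and $|S_k|$ takes each value at most $n$ times. So $\mcR_n$ vanishes at infinity, and its poles lie among $0,-1,\dots,-m$ and have order at most $n$. With Proposition \ref{prop:poles}, this gives the form of the expansion.

Let $F$ and $\widetilde F$ be the left and right sides of \eqref{eq:law}. Both vanish for $x<0$. For $z>0$ and $g(x)=O((1+x)^{2m})$, define
\[
(\mathcal Tg)(z)=(2m+1)\int_0^\infty\frac{g(x)}{(z+x)^{2m+2}}\,dx .
\]
By Fubini's theorem, $\mathcal TF=\bbE(z+X_n)^{-2m-1}$. For $1\le l\le n$, the beta integral gives
\[
(2m+1)\binom{2m}{l-1}\int_h^\infty\frac{(x-h)^{2m+1-l}}{(z+x)^{2m+2}}\,dx=\frac1{(z+h)^l}.
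\]
So $\mathcal TF=\mathcal T\widetilde F$ by \eqref{eq:stieltjes}. Now
\[
(\mathcal Tg)(z)=\frac1{(2m)!}\int_0^\infty e^{-rz}\,r^{2m+1}\int_0^\infty e^{-rx}g(x)\,dx\,dr .
\]
Using uniqueness of Laplace transforms twice, $F=\widetilde F$ almost everywhere. Both functions are right-continuous, so they agree everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

\begin{proof}
Put $w=(1-4u)^{-1/2}$ and $y=4u/(1-4u)$. Equation \eqref{eq:riccati} gives $G_0=w$ and
\[
w^{-2}\sum_{i=0}^kG_iG_{k-i}=2u\,\partial_uG_{k-1}\qquad(k\ge1),
\]
which determines each $G_k$ from the earlier ones. Since $2u\partial_uw=wy$ and $u\partial_uy=y(1+y)$, we have
\[
2u\,\partial_u\bigl(w^kQ_{k-1}(y)\bigr)=w^k\bigl(kyQ_{k-1}+2y(1+y)Q_{k-1}'\bigr)=w^k\sum_{i=0}^kQ_iQ_{k-i}
\]
by \eqref{eq:Q}. By induction,
\begin{equation}\label{eq:Gk}
G_k=w^{k+1}Q_k(y)=\sum_jq_{k,j}\,(4u)^j(1-4u)^{-j-(k+1)/2}.
\end{equation}
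Comparing the coefficient of $u^m$ with \eqref{eq:G},
\[
\frac{(2m+k)!}{m!^2\,k!}\,\bbE X_n^k=\frac{4^m\,\Gamma(m+\frac{k+1}2)}{m!}\sum_j\frac{q_{k,j}\,m^{\underline j}}{\Gamma(j+\frac{k+1}2)}.
\]
The duplication formula $(2m+k)!=2^{2m+k}\pi^{-1/2}\,\Gamma(m+\frac{k+1}2)\,\Gamma(n+\frac k2)$ now gives the stated formula. The case $k=1$ reads $\mcM_n=\sqrt\pi\,(n-1)\Gamma(n)/\bigl(4\Gamma(n+\frac12)\bigr)$, and the last assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:expansion}}

\begin{proof}
We expand $\bbE Z_n^s$, invert the expansion, and then identify the term of order $1/n$.

\smallskip
\emph{Step 1: the Mellin transform.} Fix $\sigma$ and $N$, and let $n$ be large. By Taylor's formula,
\[
\Bigl|Y_m^s-\sum_{k<2N}\binom sk\xi^{s-k}(Y_m-\xi)^k\Bigr|
\le\Bigl|\binom s{2N}\Bigr|\,\bigl(Y_m^{\sigma-2N}+\xi^{\sigma-2N}\bigr)\,|Y_m-\xi|^{2N}.
\]
Given $B$, the variables $|B(U_i)|$ are independent and identically distributed with mean $\xi$. Their cumulants satisfy $|\kappa_l|\le C(B^*)^l$, and $\kappa_2=\eta-\xi^2$. The moment--cumulant formula gives
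\[
\bbE\bigl[(Y_m-\xi)^k\mid B\bigr]=\sum_\Pi m^{|\Pi|-k}\prod_{I\in\Pi}\kappa_{|I|},
\]
where $\Pi$ runs over the set partitions of $[k]$ without singletons. Only powers $m^{-j}$ with $j\ge k/2$ occur. In particular $\bbE|Y_m-\xi|^{4N}=O(m^{-2N})$.

By Proposition \ref{prop:decay}, every real moment of $\xi$ is finite, and every real moment of $Y_m$ is bounded for large $m$. The Cauchy--Schwarz inequality therefore yields
\[
\bbE Y_m^s=\sum_{j<N}b_j(s)\,m^{-j}+O\bigl((1+|\tau|)^{2N}m^{-N}\bigr).
\]
Here $b_j(s)$ is a finite sum of terms $\binom sk\bbE[\xi^{s-k}\prod\kappa_{|I|}]$ with $k\le2j$. It is entire, does not depend on $N$, and is $O((1+|\tau|)^{2j})$.

By Stirling's series, $\log a_n(s)=\sum_{1\le j<N}\ell_j(s)n^{-j}+O((1+|s|)^{N+1}n^{-N})$ uniformly for $|s|\le n$. Here $\ell_j$ is a polynomial of degree at most $j+1$, and $\ell_1(s)=-s(s+6)/8$. For $|\tau|\le\sqrt n$ the quantity $(1+|\tau|)^2/n$ is bounded, so we may exponentiate this expansion. Multiply the two expansions as in \eqref{eq:mellin}, and expand $m^{-j}$ in powers of $1/n$. We obtain entire functions $\Phi_j$ with
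\begin{equation}\label{eq:exp}
\bbE Z_n^s=\sum_{j<N}\Phi_j(s)\,n^{-j}+O\bigl((1+|\tau|)^{2N}n^{-N}\bigr)\qquad(|\tau|\le\sqrt n).
\end{equation}
The first two are
\begin{equation}\label{eq:Phi}
\Phi_0(s)=\bbE\xi^s,\qquad
\Phi_1(s)=-\frac{s(s+6)}8\,\Phi_0(s)+\binom s2\bigl(\bbE[\xi^{s-2}\eta]-\Phi_0(s)\bigr).
\end{equation}

\smallskip
\emph{Step 2: inversion.} Each $\Phi_j(\sigma+i\tau)$ decays faster than any power of $|\tau|$. Indeed, for large $|\tau|$ apply \eqref{eq:exp} with $N=j+1$ and $n=\lceil|\tau|^{2j+2+\lambda}\rceil$. This gives
\[
|\Phi_j(s)|\le n^j\Bigl(|\bbE Z_n^s|+\sum_{i<j}|\Phi_i(s)|\Bigr)+C|\tau|^{-\lambda},
\]
which is $O(|\tau|^{-\lambda})$ by Proposition \ref{prop:decay} and induction on $j$.

We claim that
\begin{equation}\label{eq:L1}
\int_{\bbR}(1+|\tau|)^r\,\Bigl|\bbE Z_n^s-\sum_{j<N}\Phi_j(s)n^{-j}\Bigr|\,d\tau=O(n^{-N}).
\end{equation}
By the decay just proved, we may extend the sum to $j<N'$, where $N'=2N+r+1$. The range $|\tau|\le n^{1/4}$ then contributes $O(n^{(r+1)/4-N'/2})=O(n^{-N})$ by \eqref{eq:exp}. The range $|\tau|>n^{1/4}$ contributes $O(n^{-N})$ by Proposition \ref{prop:decay} and the decay of the $\Phi_j$. This proves \eqref{eq:L1}.

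Mellin inversion gives $f_n(x)=\frac1{2\pi}\int x^{-s-1}\,\bbE Z_n^s\,d\tau$ for large $n$. Define
\[
\varphi_j(x)=\frac1{2\pi}\int_\bbR x^{-s-1}\Phi_j(s)\,d\tau .
\]
These functions are smooth, and $\varphi_0$ is the density of $\xi$. By \eqref{eq:L1} they are the coefficients of an asymptotic expansion of $f_n(x)$, so they do not depend on $\sigma$. Hence they and their derivatives vanish faster than any power at $0$ and at $\infty$. Differentiate $r$ times under the integral signs and apply \eqref{eq:L1} with $\sigma=a-r-1$. This is the expansion in the theorem.

\smallskip
\emph{Step 3: the first correction.} Let $k\ge0$ be an integer. Theorem \ref{thm:moments} and Proposition \ref{prop:bridge}(b) give
\[
\bbE\Bigl(\sum_{i=1}^m|B(U_i)|\Bigr)^k=\frac{\sqrt\pi\,k!}{2^{3k/2}}\sum_j\frac{q_{k,j}\,m^{\underline j}}{\Gamma(j+\frac{k+1}2)}\qquad\text{for all } m\ge1.
\]
Expand the left side according to which indices coincide, and compare the coefficients of $m^{\underline k}$ and, for $k\ge2$, of $m^{\underline{k-1}}$. We find
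\[
\Phi_0(k)=\frac{\sqrt\pi\,k!\,d_k}{2^{3k/2}\,\Gamma(\frac{3k+1}2)},\qquad
\binom k2\bbE[\xi^{k-2}\eta]=\frac{\sqrt\pi\,k!\,e_k}{2^{3k/2}\,\Gamma(\frac{3k-1}2)}.
\]
Proposition \ref{prop:de} now shows that, for all integers $s\ge2$,
\begin{equation}\label{eq:eta}
\binom s2\bbE[\xi^{s-2}\eta]=\frac{s(3s-1)}5\,\Phi_0(s)-\frac s{30}\,\Phi_0(s-2).
\end{equation}

To extend this to complex $s$ we use Carlson's theorem \cite[\S5.8]{T}: a function that is holomorphic and of exponential type in $\operatorname{Re}s\ge0$, is $O(e^{c|\tau|})$ on the imaginary axis for some $c<\pi$, and vanishes at $0,1,2,\dots$ is identically zero. Let $\Omega(s)$ be the difference of the two sides of \eqref{eq:eta}; it is entire. Since $B^*$ has Gaussian tails,
\[
|\Omega(s+2)|\le C^{1+\sigma}(1+|s|)^2\,\Gamma(1+\sigma/2)\qquad(\sigma\ge0)
\]
with an absolute constant $C$. For $x\ge1$ the product \eqref{eq:gamma} is at most $\sinh(\pi y)/(\pi y)\le e^{\pi|y|}$. So $\Gamma(1+\sigma/2)\le e^{\pi|\tau|/4}|\Gamma(1+s/2)|$, and Carlson's theorem applies to $\Omega(s+2)/\Gamma(1+s/2)$. Thus \eqref{eq:eta} holds for all $s$.

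Substituting in \eqref{eq:Phi},
\[
\Phi_1(s)=-\frac{s(s+18)}{40}\,\Phi_0(s)-\frac s{30}\,\Phi_0(s-2).
\]
On the other hand, integration by parts gives
\[
\int_0^\infty x^s\Psi'(x)\,dx=-s\Bigl(\frac{17}{40}\Phi_0(s)+\frac1{30}\Phi_0(s-2)+\frac{s+1}{40}\Phi_0(s)\Bigr)=\Phi_1(s).
\]
Hence $\varphi_1=\Psi'$. The expansion with $N=2$, $r=0$ and $a\in\{0,2\}$ shows that
\[
\int_0^\infty\bigl|f_n-\varphi_0-\Psi'/n\bigr|\,dx=O(n^{-2}).
\]
Finally $\Psi'\not\equiv0$, because $\Phi_0(2)=7/60$ gives $\Phi_1(2)=-11/60$. The last assertions of the theorem follow.
\end{proof}

\section{Relation to the Earth Mover's Distance on a cycle}\label{sec:cycle}

For periodic data, such as directions or times of day, the natural cost is $\min(|i-j|,\,n-|i-j|)$. Let $X_n^\circ$ be the EMD between $\mu$ and $\nu$ for this cost, and put $T_i=\sum_{j\le i}(\mu_j-\nu_j)$. It is known (see \cite{CM}) that
\begin{equation}\label{eq:median}
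X_n^\circ=\min_{c\in\bbR}\sum_{i=1}^n|T_i-c|.
\end{equation}
The minimum is attained at any median of $T_1,\dots,T_n$. A rotation argument, of the kind used for the Chung--Feller theorem, shows that the series $H$ determines the law of $X_n^\circ$ as well.

\begin{thm}\label{thm:cycle}
Let $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. The distribution function of $X_n^\circ$ is given by \eqref{eq:law}, where the $c_{h,l}$ are now the partial fraction coefficients of
\[
\mcR_n^\circ(z)=n\,[u^av^b]\;\frac2{H(z,u)^{-1}+H(z,v)^{-1}}.
\]
Its expected value is
\[
\bbE X_n^\circ=\binom{2n-1}n^{-1}\Bigl(4^{n-1}-\frac{(2a+1)!\,(2b+1)!}{n\;a!^2\;b!^2}\Bigr).
\]
\end{thm}

\begin{proof}
Let $\mcA$ be the event that exactly $a$ of $T_1,\dots,T_m$ are negative. On $\mcA$ the value $T_n=0$ is a median, so $X_n^\circ=X_n$ by \eqref{eq:median}. Rotating the coordinates of $\mu$ and $\nu$ by $k$ places preserves their joint law and the value of $X_n^\circ$. It replaces $T_i$ by $T_{i+k}-T_k$, with indices modulo $n$. The $T_i$ are almost surely distinct, so exactly one of the $n$ rotations lies in $\mcA$. Hence
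\[
\bbE g(X_n^\circ)=n\,\bbE[g(X_n)\mathbf 1_\mcA]
\]
for every bounded measurable $g$.

Now $T_i<0$ means that the $i$-th up step of $S$ precedes the $i$-th down step, that is, it ends at a positive height. So $\mcA$ is the event that the positive excursions of $S$ have total length $2a$. Proposition \ref{prop:path} and the decomposition \eqref{eq:V} give
\[
\binom{2m}m\bbE(z+X_n^\circ)^{-2m-1}=n\,[u^av^b]\,\frac1{z-V_0(u)-V_0(v)}=\mcR_n^\circ(z).
\]
This is $n$ times a sum of weights of bridges of length $2m$, so its poles have order at most $n$. The inversion in the proof of Theorem \ref{thm:main} then applies without change.

For the mean, put $z=-1/\zeta$ as before, to get
\[
\binom{2m}m\bbE(1-\zeta X_n^\circ)^{-2m-1}=n\,[u^av^b]\;\frac2{G(\zeta,u)^{-1}+G(\zeta,v)^{-1}}.
\]
Let $\alpha_1=\sqrt{1-4u}$ and $\alpha_2=\sqrt{1-4v}$, with sum $\Sigma$ and product $P$. By \eqref{eq:Gk}, $G(\zeta,u)^{-1}=\alpha_1-\frac\zeta2(\alpha_1^{-2}-1)+O(\zeta^2)$. The coefficient of $\zeta$ therefore gives
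\[
\binom{2n-1}n\bbE X_n^\circ=[u^av^b]\,\frac{\alpha_1^{-2}+\alpha_2^{-2}-2}{\Sigma^2}=[u^av^b]\,\bigl(P^{-2}-\Xi\bigr),\qquad
\Xi=\frac{2(1+P^{-1})}{\Sigma^2}.
\]
The operator $\vartheta=u\partial_u+v\partial_v$ satisfies $\vartheta\Sigma=\frac12\Sigma(1-P^{-1})$ and $\vartheta P=P+1-\Sigma^2/(2P)$. Hence
\[
\vartheta\Xi=\bigl(P^{-3}-P^{-1}\Xi\bigr)-(1-P^{-1})\,\Xi=P^{-3}-\Xi .
\]
Since $a+b+1=n$, it follows that
\[
n\,[u^av^b]\,\Xi=[u^av^b]\,P^{-3}=\frac{(2a+1)!}{a!^2}\cdot\frac{(2b+1)!}{b!^2}.
\]
Finally $[u^av^b]\,P^{-2}=4^{n-1}$.
\end{proof}

For $n=2,3,4$ the means are $1/3$, $2/5$ and $19/35$. By Stirling's formula, $\bbE X_n^\circ/\mcM_n\to2-4/\pi\approx0.727$ as $n\to\infty$.

\begin{thebibliography}{CDMM}

\bibitem[BE]{BE} R.~Bourn and W.~Q.~Erickson, \emph{Palindromicity of the numerator of a statistical generating function}, arXiv:2307.02652.

\bibitem[BW]{BW} R.~Bourn and J.~F.~Willenbring, \emph{Expected value of the one-dimensional Earth Mover's Distance}, Algebr. Stat. \textbf{11} (2020); arXiv:1903.03673.

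\bibitem[CM]{CM} C.~A.~Cabrelli and U.~M.~Molter, \emph{The Kantorovich metric for probability measures on the circle}, J. Comput. Appl. Math. \textbf{57} (1995), 345--361.

\bibitem[CDMM]{CDMM} S.~Caracciolo, A.~Di Gioacchino, E.~M.~Malatesta and L.~G.~Molinari, \emph{Selberg integrals in 1D random Euclidean optimization problems}, arXiv:1810.00587.

\bibitem[CES]{CES} S.~Caracciolo, V.~Erba and A.~Sportiello, \emph{The number of optimal matchings for Euclidean Assignment on the line}, arXiv:2101.04926.

\bibitem[DFNW]{DFNW} C.~Defant, V.~F\'eray, P.~Nadeau and N.~Williams, \emph{Wiener indices of minuscule lattices}, arXiv:2304.06113.

\bibitem[E]{E} W.~Q.~Erickson, \emph{Expected value and a Cayley--Menger type formula for the generalized earth mover's distance}, arXiv:2406.07972.

\bibitem[F]{F} P.~Flajolet, \emph{Combinatorial aspects of continued fractions}, Discrete Math. \textbf{32} (1980), 125--161.

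\bibitem[FV]{FV} A.~Frohmader and H.~Volkmer, \emph{1-Wasserstein distance on the standard simplex}, Algebr. Stat. \textbf{12} (2021); arXiv:1912.04945.

\bibitem[J]{J} S.~Janson, \emph{Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas}, Probab. Surv. \textbf{4} (2007), 80--145.

\bibitem[K]{K} N.~Kishore, \emph{The Rayleigh polynomial}, Proc. Amer. Math. Soc. \textbf{15} (1964), 911--917.

\bibitem[P]{P} J.~Pitman, \emph{Brownian motion, bridge, excursion, and meander characterized by sampling at independent uniform times}, Electron. J. Probab. \textbf{4} (1999), no.~11, 1--33.

\bibitem[SM]{SM} G.~Schehr and S.~N.~Majumdar, \emph{Universal asymptotic statistics of maximal relative height in one-dimensional solid-on-solid models}, Phys. Rev. E \textbf{73} (2006), 056103.

\bibitem[SEM]{SEM} J.~Szavits-Nossan, M.~R.~Evans and S.~N.~Majumdar, \emph{Conditioned random walks and interaction-driven condensation}, arXiv:1608.03264.

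\bibitem[T]{T} E.~C.~Titchmarsh, \emph{The theory of functions}, 2nd ed., Oxford University Press, 1939.

\bibitem[ZSO]{ZSO} Y.~Zhai, S.~Shen and Y.~Ouyang, \emph{Average distance of random bipartite matching in one-dimensional space and networks}, arXiv:2409.18292.

\end{thebibliography}

\end{document}
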